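\documentclass[letterpaper,11pt]{article}

\title{Algebraic Complexity and Local Maxima of the Likelihood\\ for Multivariate Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\maketitle

\begin{abstract}
We determine how the algebraic complexity of maximum likelihood estimation with missing data grows with the number $d$ of variables. For normal data with $N$ random missingness patterns, with $N$ ranging from superpolynomial to exponential in $d$, the score equations have $N^{(1/2+o(1))d^2}$ complex solutions. When all patterns occur they have $2^{(1/2+o(1))d^3}$. This complexity is visible in the statistical parameter space. For subexponential $N$ in this range, the largest possible number of local maxima is again $N^{(1/2+o(1))d^2}$, and with all patterns it is $2^{\Theta(d^3)}$. Both orders are attained in arbitrarily large samples from a correctly specified model with data missing at random (MAR). For multinomial data we find the first order asymptotics of the logarithm of the number of solutions, both for many variables and for many states.
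\end{abstract}

\section{Introduction}

Incomplete records are the rule in multivariate statistics. In a longitudinal study with $d$ scheduled visits, a subject may skip several visits and leave before the end, so a large sample displays many different sets of observed covariates. The standard remedy is to fit a normal or multinomial model by maximizing the likelihood of what was observed, usually with the EM-algorithm. We follow the terminology of \cite{Little}.

Let $X=(X_1,\ldots,X_d)$. The \emph{pattern} of a replicate is the set $A\subseteq[d]$ of its observed covariates. A \emph{design} is a family $\cA$ of nonempty patterns that contains $[d]$, and the \emph{complete design} consists of all nonempty patterns. The data is \emph{missing at random} (MAR) if, for each $A$, the probability of the pattern $A$ given $X=x$ depends only on $x_A$. The censoring mechanism can then be ignored. If the replicate $y_j$ has pattern $A_j$, one maximizes
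$$\ell=\sum_j \log p_{A_j}(y_j),$$
where $p_A$ is the marginal density of $X_A$ under the model.

For normal and multinomial models the score equations are rational. Their number of complex solutions for generic data is the \emph{maximum likelihood degree}, or ML-degree \cite{Catanese}. Ho\c{s}ten and Sullivant \cite{HS} computed it for $d=2$. It is nine in the normal case. In the multinomial case it is an alternating sum of poly-Bernoulli numbers, whose asymptotics were found by Khera, Lundberg and Melczer \cite{KLM}. The simulations in \cite{HS} usually produced one real solution under MAR and several otherwise. This led to the suggestion that, with three or more covariates, multiple local maxima could be read as a warning about the MAR assumption.

That work raises two questions. How large is the ML-degree for general $d$? And how much of it survives as local maxima when the model is correct and the data is MAR? For nested patterns there is a closed form estimate \cite{Anderson}, while Murray \cite{Murray} gave a bivariate data set with two maxima. We know of no published determination of the growth in $d$ of either quantity.

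The paper is organized as follows. In Section \ref{sec:normal} we find the ML-degree of the normal model to first order in the exponent, for typical designs and for the complete design. It is essentially the number of patterns raised to the number of parameters. In Section \ref{sec:modes} we show that a correct model and an MAR mechanism do not remove this complexity. For designs arising from dropout and skipped visits, the number of local maxima can equal the ML-degree to the power $1-o(1)$ in all large samples. In Section \ref{sec:discrete} we treat multinomial variables. Logarithms are natural unless a base is shown.

\section{Multivariate Normal Random Variables}\label{sec:normal}

Let $X\sim\mathcal N(\mu,\Sigma)$. For $A\in\cA$, let $n_A$ be the number of replicates with pattern $A$, let $b_A$ be their sum, and let $S_A$ be the sum of their outer products. Up to a constant, $-2\ell$ equals
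\begin{equation}\label{eq:F}
F(\mu,\Sigma)=\sum_{A\in\cA}\Big(n_A\log\det\Sigma_A+\tr(\Sigma_A^{-1}S_A)-2b_A^t\Sigma_A^{-1}\mu_A+n_A\mu_A^t\Sigma_A^{-1}\mu_A\Big).
\end{equation}
The ML-degree $ML(\cA)$ is the number of complex critical points of $F$, with every $\Sigma_A$ invertible, for generic statistics $(n_A,b_A,S_A)$.

\begin{thm}\label{thm:normal}
Fix $0<q<1$, and let $N=N(d)$ satisfy $\log N/\log d\to\infty$ and $N\le (q^2+(1-q)^2)^{-d}$. Draw independent patterns $A_1,\ldots,A_N$ in which each covariate is missing independently with probability $q$, and let $\cA$ consist of $[d]$ and the nonempty $A_j$. With probability tending to one as $d\to\infty$,
$$\log ML(\cA)=\tfrac12 d^2\log N+O\big(d^2\sqrt{\log N\log d}\,\big).$$
For the complete design, $\log_2 ML(\cA)=\frac12d^3+O(d^{5/2}\sqrt{\log d}\,)$.
\end{thm}

We start with some general facts, which include the upper bound. A critical point is \emph{nondegenerate} if its Hessian is invertible.

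\begin{lemma}\label{lem:basic}
For any values of the other statistics and almost every $(b_{[d]},S_{[d]})$, all critical points are nondegenerate. For arbitrary statistics there are at most $ML(\cA)$ nondegenerate critical points. Finally,
$ML(\cA)\le(2d|\cA|)^{d(d+3)/2}$.
\end{lemma}

\begin{proof}
In the coordinates $(\Sigma^{-1}\mu,\Sigma^{-1})$, the pair $(b_{[d]},S_{[d]})$ adds an arbitrary linear function to $F$. The critical values of the gradient map lie in a proper subvariety, which gives the first claim. Nondegenerate critical points persist when the statistics are perturbed, which gives the second. After multiplication by $\prod_A(\det\Sigma_A)^2$, the $d(d+3)/2$ score equations become polynomials of degree at most $2d|\cA|$. B\'ezout's theorem gives the third.
\end{proof}

Put $D=\binom{d+1}{2}$. For the lower bound, we will view real solutions as a fiber of a map from $\rr^D$ to $\rr^D$. On a set of substantial volume this map has size about $N$, but stretches almost all directions by about $N^2$. It must therefore take some value about $N^D$ times. The stretching is caused by the hypersurfaces $\det\Sigma_A=0$ that pass within distance about $1/N$, and the main task is to show that their normals span almost everything. (See \cite{BSZ} for the combinatorics of this arrangement of hypersurfaces.)

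For the rest of the section $d$ is large, implied constants depend only on $q$, and
$$s=\sqrt{\log N\log d},\qquad \theta=e^{-s}.$$
We write $x\lesssim y$ for $x\le d^{O(1)}y$. Note that $d=\theta^{-o(1)}$, that $\theta^{-1}=N^{o(1)}$, and that $\log N=O(d)$. Symmetric matrices carry the trace inner product, and $a\otimes a$ denotes the operator $\Delta\mapsto\langle a,\Delta\rangle a$.

Suppose that $d\in A$, put $A'=A\setminus\{d\}$, and assume that $\Sigma_{A'}$ is invertible. Let $u=u_A(\Sigma)\in\rr^d$ be the vector with
\begin{equation}\label{eq:u}
u_d=1,\qquad u_i=0\ \ (i\notin A),\qquad (\Sigma u)_i=0\ \ (i\in A').
\end{equation}
Put $f_A=u_A^t\Sigma u_A=\det\Sigma_A/\det\Sigma_{A'}$. Then $f_A=\sigma_{dd}-g_A$, where $g_A=\Sigma_{dA'}\Sigma_{A'}^{-1}\Sigma_{A'd}$. Neither $g_A$ nor $u_A$ involves $\sigma_{dd}$. With brackets denoting padding by zeros, we have
\begin{equation}\label{eq:schur}
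\nabla f_A=u_Au_A^t,\qquad [\Sigma_A^{-1}]=[\Sigma_{A'}^{-1}]+u_Au_A^t/f_A .
\end{equation}
Call a pattern $A$ \emph{regular} at $\Sigma$ if $d\in A$, if $\|\Sigma_{A'}^{-1}\|\le d^3$, and if
$$|(u_A)_i|\ge d^{-3}\ \ (i\in A'),\qquad |(\Sigma u_A)_i|\ge d^{-3}\ \ (i\notin A).$$

\begin{lemma}\label{lem:base}
There is a symmetric matrix $\Sigma^0$ with entries in $[-1,1]$ at which $[d]$ is regular and a random pattern is regular with probability at least $(1-q)/2$.
\end{lemma}

\begin{proof}
Choose the entries $\sigma_{ij}$, $i\le j$, independently and uniformly from $[-1,1]$. By Markov's inequality it suffices to show that each fixed $A$ containing $d$ is regular with probability $1-O(1/d)$. Put $\kappa=d^{-3}$.

For the first condition we use Wegner's argument \cite{Wegner}. The number of eigenvalues of $\Sigma_{A'}$ in $[-\kappa,\kappa]$ is at most $2\kappa\operatorname{Im}\tr(\Sigma_{A'}-\ii\kappa I)^{-1}$. Each diagonal entry of this inverse has the form $1/(\sigma_{jj}-\xi)$, where $\operatorname{Im}\xi>0$ and $\xi$ does not involve $\sigma_{jj}$. Its imaginary part has mean at most $\pi/2$. So such an eigenvalue exists with probability at most $\pi\kappa d$.

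For $i\in A'$, the entry $(u_A)_i$ is a linear form in $\Sigma_{A'd}$ whose coefficients are a row of $-\Sigma_{A'}^{-1}$. This row has inner product $-1$ with a column of $\Sigma_{A'}$, so one coefficient has absolute value at least $1/d$. Hence $\Pr(|(u_A)_i|<\kappa)\le\kappa d$. For $i\notin A$, the entry $(\Sigma u_A)_i$ is $\sigma_{id}$ plus terms independent of $\sigma_{id}$, so $\Pr(|(\Sigma u_A)_i|<\kappa)\le\kappa$. Now sum over $i$.
\end{proof}

Fix $\Sigma^0$. From now on, regular means regular at $\Sigma^0$, and $a_A=\nabla f_A(\Sigma^0)$. Thus $1\le\|a_A\|\lesssim1$. For the rest of this section, irregular patterns contribute zero to all sums and expectations over patterns.

\begin{lemma}\label{lem:spread}
There is a number $k=O(ds+d^2(\log d)/s)$ with the following property. If $\mathcal I$ is a family of regular patterns of probability at least $\theta^6$, then
$M_{\mathcal I}=\E[a_A\otimes a_A\mid A\in\mathcal I]$ has at most $k$ eigenvalues below $4\theta$.
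\end{lemma}

\begin{proof}
Let $V$ be spanned by the eigenvectors with eigenvalue at least $4\theta$. The mean of $\operatorname{dist}(a_A,V)^2$ over $\mathcal I$ is at most $4\theta D$. So there is a subfamily $\mathcal J$, of probability at least $\theta^6/2$, on which $\operatorname{dist}(a_A,V)\lesssim\sqrt\theta$.

Regard a pattern containing $d$ as a word in $\{0,1\}^{d-1}$. Fix the letters from left to right, each time accepting a value that maximizes the conditional probability of $\mathcal J$ and rejecting the other. This probability never decreases. Call a step \emph{balanced} if the rejected value would have preserved at least half of it. An unbalanced step multiplies it by at least $1+\min(q,1-q)/2$, so there are $O(s)$ unbalanced steps.

For each balanced step $i$, make a second run that follows the first before $i$, takes the rejected value at $i$, and then continues by the same rule. It too has $O(s)$ unbalanced steps. For each balanced step $j>i$ of the second run, choose $A_{ij}\in\mathcal J$ that follows this run before $j$ and takes its rejected value at $j$. We obtain $m\ge D-O(ds)$ patterns. If $(i',j')$ comes after $(i,j)$ in lexicographic order, then $A_{i'j'}$ differs from $A_{ij}$ in position $i$ or in position $j$.

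To the letter $1$ in position $i$ attach the linear form $u\mapsto u_i$, and to the letter $0$ attach $u\mapsto(\Sigma^0u)_i$. Let $A$ be regular. By (\ref{eq:u}), such a form vanishes at $u_A(\Sigma^0)$ if $A$ does not have the letter. Otherwise its absolute value is at least $d^{-3}$. Write the product of the forms attached to the $i$th and $j$th letters of $A_{ij}$ as $\langle\Delta_{ij},uu^t\rangle$, where $\|\Delta_{ij}\|\lesssim1$. The $m\times m$ matrix with entries $\langle\Delta_{ij},a_{A_{i'j'}}\rangle$ is triangular, and its determinant has absolute value at least $d^{-6m}$.

On the other hand, this matrix has norm $\lesssim1$. Projecting the $a_{A_{i'j'}}$ onto $V$ changes it by $\lesssim\sqrt\theta$ and gives it rank at most $\dim V$. If $m>\dim V$, multiplying its singular values gives
$$d^{-6m}\le d^{O(m)}\theta^{(m-\dim V)/2}.$$
Hence $\dim V\ge m-O(d^2(\log d)/s)$.
\end{proof}

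Lemma \ref{lem:spread} applies to the hypersurfaces that pass fairly close to a point. Those within distance $1/N$ are far too few. We pass from the coarse scale to the fine one by using the near orthogonality of oscillations in different directions. This idea comes from the high-low method of Guth, Solomon and Wang \cite{GSW}.

Let $\Sigma$ be random with independent entries, as follows. The entry $\sigma_{dd}$ is uniform on $[-W,W]$, where $W=2d^4$. Every other entry is $\sigma^0_{ij}+\theta y_{ij}$, where $y_{ij}$ has density $1-|y|$ on $[-1,1]$. On the resulting box, for regular $A$, the quantities $\Sigma_{A'}^{-1}$, $u_A$, $g_A$ and their first two derivatives are $\lesssim1$. In particular $|g_A|\le W-1$, and $u_A$ and $\nabla f_A$ are within $d^{O(1)}\theta$ of their values at $\Sigma^0$. Let $\chi_\delta$ be the uniform density on $[-\delta,\delta]$, and put
$$\tau=\theta^5,\qquad \epsilon=\frac1{\theta^3N}<\tau,$$
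$$M=\frac1N\sum_{j=1}^N\chi_\epsilon(f_{A_j})\,a_{A_j}\otimes a_{A_j},\qquad M_0=\E_A\big[\chi_\tau(f_A)\,a_A\otimes a_A\big].$$

\begin{lemma}\label{lem:highlow}
In the Frobenius norm, $\E\|M-M_0\|^2\lesssim\theta^3$, where the expectation is over $\Sigma$ and $A_1,\ldots,A_N$.
\end{lemma}

\begin{proof}
Given $\Sigma$, the operator $M$ is an average of $N$ independent terms. Its variance contributes $\lesssim 1/(\epsilon N)=\theta^3$. With $h=\chi_\epsilon-\chi_\tau$, its squared bias contributes
$$\E_{A,B}\Big[\langle a_A,a_B\rangle^2\;\E_\Sigma\, h(f_A)h(f_B)\Big],$$
where $A$ and $B$ are independent patterns. We have $\Pr(A=B)=(q^2+(1-q)^2)^d\le1/N$ and $\E_\Sigma h(f_A)^2\le1/\epsilon$. So the terms with $A=B$ contribute $\lesssim\theta^3$.

Let $A\ne B$ be regular, say with $i\in A\setminus B$. Integrating over $\sigma_{dd}$ gives
$$\E_\Sigma\, h(f_A)h(f_B)=\frac1{2W}\,\E_\Sigma\,(h*h)(w),\qquad w=g_B-g_A=f_A-f_B .$$
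The function $h*h$ has integral zero, has $L^1$ norm at most $4$, and is supported in $[-2\tau,2\tau]$. It therefore has an antiderivative $K$ supported in this interval, with $|K|\le4$. Fix all entries except $z=\sigma_{ii}$, and let $\rho$ be the density of $z$. Since $f_B$ does not involve $z$, we have $w'(z)=(u_A)_i^2\ge d^{-6}/2$ and $|w''|\lesssim1$. Integration by parts gives
$$\Big|\int (h*h)(w)\,\rho\,dz\Big|=\Big|\int K(w)\Big(\frac{\rho}{w'}\Big)'dz\Big|\lesssim\frac{\tau}{\theta^{2}}=\theta^3,$$
because $|(\rho/w')'|\lesssim\theta^{-2}$ and $K(w)$ vanishes outside an interval of length $\lesssim\tau$.
\end{proof}

Now define
$$H=\sum_{j=1}^N\frac{\nabla f_{A_j}\otimes\nabla f_{A_j}}{f_{A_j}^2},\qquad \Psi=\sum_{j=1}^N\frac1{|f_{A_j}|}.$$

\begin{lemma}\label{lem:good}
With probability tending to one over $A_1,\ldots,A_N$, the box contains a set $G$ of volume at least $e^{-O(d^2s)}$ on which no principal minor vanishes, $\|\Sigma^{-1}\|\le\theta^{-8}$, $\Psi\le N\theta^{-7}$, and $H$ has at least $D-k$ eigenvalues that are at least $N^2\theta^5$.
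\end{lemma}

\begin{proof}
By Lemma \ref{lem:highlow} and Markov's inequality, $\E_\Sigma\|M-M_0\|\le\theta^{5/4}$ with probability tending to one. Fix patterns with this property. Let $Z=\E_A\chi_\tau(f_A)$ and $\zeta=\E_\Sigma Z\ge(1-q)/(4W)$. The random variable
$$Y=Z-\zeta/2-\|M-M_0\|/\theta$$
has mean at least $\zeta/4$ and is at most $1/(2\tau)$. Hence $\Pr(Y>0)\ge\tau\zeta/2\ge2\theta^6$.

Suppose that $Y>0$. The family $\mathcal I$ of regular patterns with $|f_A|\le\tau$ has probability $2\tau Z\ge\theta^6$. Moreover $M_0=ZM_{\mathcal I}$ and $\|M-M_0\|\le\theta Z$. It follows that $M\succeq Z(M_{\mathcal I}-\theta I)$ and that $N^{-1}\sum_j\chi_\epsilon(f_{A_j})\le\tr M\lesssim Z$. We also have
$$f_A^{-2}\ge\frac2\epsilon\chi_\epsilon(f_A),\qquad \nabla f_A\otimes\nabla f_A\succeq\tfrac12a_A\otimes a_A-d^{O(1)}\theta^2I.$$
Together these give $H\succeq(N/\epsilon)Z(M_{\mathcal I}-2\theta I)$. By Lemma \ref{lem:spread}, at least $D-k$ eigenvalues of $H$ are at least $2N^2\theta^4Z\ge N^2\theta^5$.

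The event that $|f_{[d]}|<\theta^7$, or that $|f_{A_j}|<\theta^7/N$ for some regular $A_j$, has probability at most $2\theta^7$. Off this event, (\ref{eq:schur}) gives $\|\Sigma^{-1}\|\le\theta^{-8}$. Integration over $\sigma_{dd}$ shows that the expectation of $\Psi$ off this event is at most $N\log(2WN/\theta^7)\lesssim N$. So the bounds on $\|\Sigma^{-1}\|$ and $\Psi$ fail with probability $\lesssim\theta^7$. Remove these failures from $\{Y>0\}$, together with the null set where a principal minor vanishes. The remaining set $G$ has probability at least $\theta^6$, and the density of $\Sigma$ is at most $\theta^{-D}$.
\end{proof}

The map that will appear in the score equations is
$$\Phi(\Sigma)=\sum_{j=1}^N\Sigma\,[\Sigma_{A_j}^{-1}]\,\Sigma .$$

\begin{lemma}\label{lem:jac}
On $G$ we have $\|\Phi\|\le N\theta^{-8}$, and the derivative $T$ of $\Phi$ satisfies
$$\int_0^1|\det(zI+T)|\,dz\ge N^{2D}e^{-O(d^2s)}.$$
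\end{lemma}

\begin{proof}
Let $\cS$ be the self-adjoint operator $\Delta\mapsto\Sigma\Delta\Sigma$, so that $\|\cS\|\lesssim1$ and $\|\cS^{-1}\|\le\theta^{-16}$. By (\ref{eq:schur}),
$$T=-\cS H+T',\qquad \|\Phi\|,\ \|T'\|\lesssim N+\Psi,\qquad \|H\|\lesssim\Psi^2 .$$
This proves the bound on $\Phi$, and shows that $\|T\|\le Q$, where $Q=N^2\theta^{-16}$.

Consider the self-adjoint operator $J=H^{1/2}\cS H^{1/2}$. Let $V$ be spanned by the eigenvectors of $H$ with eigenvalue at least $N^2\theta^5$. The vectors $v\in V$ with $\cS H^{1/2}v\in V$ form a space of dimension at least $D-2k$, and they satisfy $\|Jv\|\ge N^2\theta^{21}\|v\|$. So at least $D-2k$ eigenvalues of $J$ have absolute value at least $N^2\theta^{21}$.

Put $w=N^{7/4}$. Since $\|(\ii wI-J)^{-1}\|\le1/w$, the operator
$$(\ii wI-\cS H)^{-1}=\frac1{\ii w}\Big(I+\cS H^{1/2}(\ii wI-J)^{-1}H^{1/2}\Big)$$
has norm at most $N^{-3/2+o(1)}$. Its product with $T'$ has norm at most $1/2$. Since $\cS H$ and $J$ have the same characteristic polynomial,
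$$|\det(\ii wI+T)|\ge2^{-D}|\det(\ii wI-J)|\ge2^{-D}(N^2\theta^{21})^{D-2k}.$$
Letting $\nu$ run over the eigenvalues of $T$, we deduce that
$$\sum_\nu\log\frac{Q}{\max(w,|\nu|)}=O(Ds+k\log N)=O(d^2s).$$
All terms are nonnegative. As $w\le Q^{7/8}$, replacing $w$ by $1$ multiplies each of them by at most $8$. Thus $\sum_\nu\log\max(1,|\nu|)\ge2D\log N-O(d^2s)$. Every complex number $\nu$ satisfies $\int_0^1\log|z+\nu|\,dz\ge\log\max(1,|\nu|)-3$, and Jensen's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:normal}]
The upper bounds follow from Lemma \ref{lem:basic}. By Lemmas \ref{lem:good} and \ref{lem:jac}, there is a $z\in[0,1]$ with
$$\int_G|\det(zI+T)|\,d\Sigma\ge N^{2D}e^{-O(d^2s)}.$$
The map $\Sigma\mapsto z\Sigma+\Phi(\Sigma)$ sends $G$ into a cube of volume $N^De^{O(d^2s)}$. By the change of variables formula, some invertible matrix $S$ has at least $N^De^{-O(d^2s)}$ preimages in $G$ at which $zI+T$ is invertible.

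Choose statistics as follows. Each regular $A_j$ adds $1$ to $n_{A_j}$, and we add $z$ to $n_{[d]}$. We put $S_{[d]}=S$, and all other statistics are zero. Then $F$ is even in $\mu$, and
$$\nabla_\Sigma F(0,\Sigma)=\Sigma^{-1}\big(z\Sigma+\Phi(\Sigma)-S\big)\Sigma^{-1}.$$
So each of our preimages gives a critical point $(0,\Sigma)$ with block diagonal Hessian. The $\Sigma$ block is invertible because $zI+T$ is. The $\mu$ block is
$$2\Big(z\Sigma^{-1}+\sum_j[\Sigma_{A_j}^{-1}]\Big)=2\Sigma^{-1}S\Sigma^{-1},$$
which is invertible too. Lemma \ref{lem:basic} gives $ML(\cA)\ge N^De^{-O(d^2s)}$.

No principal minor vanishes at these points, so they are also nondegenerate critical points for the complete design. Taking $q=1/2$ and $N=2^d$ proves the last claim.
\end{proof}

\section{Local Maxima and the MAR Assumption}\label{sec:modes}

The solutions found above are real, but neither they nor the statistics need be positive definite. How many solutions can be local maxima in the statistical parameter space $\rr^d\times PD_d$, and does it help if the model is true?

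Call a nonempty compact set a \emph{trap} for a continuous function if the minimum of the function on the set is attained only at interior points. A trap remains a trap under uniformly small perturbations of the function. We say that the likelihood has $R$ \emph{separated local maxima} if $F$ has $R$ disjoint traps in $\rr^d\times PD_d$. For example, distinct strict local maxima are separated. Let $LM(d,N)$ be the largest number of separated local maxima for a data set with at most $N$ patterns.

\begin{thm}\label{thm:modes}
If $\log N/\log d\to\infty$ and $\log N=o(d)$, then
$$LM(d,N)=N^{(1/2+o(1))d^2}.$$
With no restriction on the patterns,
$$e^{(1/6-o(1))d^3}\le LM(d,2^d)\le2^{(1/2+o(1))d^3}.$$
In both cases there are a normal distribution and an MAR mechanism such that, almost surely, the lower bound is attained by strict local maxima for all sufficiently large sample sizes.
\end{thm}

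We use the designs of a study in which a subject skips at most $h$ visits before dropping out:
$$\cA_h=\{A\ne\emptyset : \max A-|A|\le h\},\qquad 1\le h\le d-1.$$
The complete design is $\cA_{d-1}$. In this section $A'=A\setminus\{\max A\}$. If $A\in\cA_h$, then $A'$ is empty or lies in $\cA_h$. Put
\begin{equation}\label{eq:R}
R_j=\prod_{i=1}^{j-1}\left(1+\binom{j-i-1}{h-1}\right)\ \text{ if }h<d-1,\qquad
R_j=\prod_{a=1}^{j-1}\left(1+\binom{j-1}{a-1}\right)\ \text{ if }h=d-1 .
\end{equation}
We will produce $R=R_1\cdots R_d$ local maxima. For the complete design and $d=2,3,4,5$, these numbers are $2$, $12$, $384$ and $134400$.

For $\eta>0$, parametrize $PD_d$ by
$$\Sigma=U\operatorname{diag}(\eta t_1,\eta^2t_2,\ldots,\eta^dt_d)\,U^t,$$
where $U$ is lower triangular with unit diagonal and $t_j>0$. Let $\vartheta_j=(u_{j1},\ldots,u_{j,j-1},t_j)$. Let $P_A$ be the minor of $U$ with rows $A$ and the first $|A|$ columns, with $P_\emptyset=1$. Both $\Sigma_A$ and $P_A$ depend only on the $\vartheta_j$ with $j\le\max A$. Let $\Omega_j$ be the set of $(\vartheta_1,\ldots,\vartheta_j)$ such that $P_A\ne0$ for all $A\in\cA_h$ with $\max A\le j$.

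The conditional variance of $X_{\max A}$ given $X_{A'}$ is $v_A=\det\Sigma_A/\det\Sigma_{A'}$. By the Cauchy--Binet formula,
\begin{equation}\label{eq:limit}
\eta^{-|A|}v_A\longrightarrow \bar v_A:=t_{|A|}\,P_A^2/P_{A'}^2\qquad(\eta\to0),
\end{equation}
uniformly on compact subsets of $\Omega_{\max A}$. The zeros of the $P_A$ will be the barriers between local maxima.

\begin{lemma}\label{lem:cells}
A subset of $\Omega_j$ on which all $\bar v_A$, with $A\in\cA_h$ and $\max A\le j$, are bounded away from $0$ and $\infty$ has compact closure in $\Omega_j$. Every point of $\Omega_{j-1}$ has at least $R_j$ extensions to $\Omega_j$ with distinct sign vectors $(\operatorname{sign}P_A)$.
\end{lemma}

\begin{proof}
We have $\bar v_{[i]}=t_i$. Induction on $|A|$ then bounds each $|P_A|$ away from $0$ and $\infty$. For $i<l\le j$, the numbers $\pm P_{[l]\setminus\{i\}}$ are the coordinates of $(u_{l1},\ldots,u_{l,l-1})$ in the basis of earlier rows. So the rows are bounded, which proves the first claim.

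Now fix a point of $\Omega_{j-1}$. If $\max A=j$ and $A\ne[j]$, then $P_A$ is a linear form in $(u_{j1},\ldots,u_{j,j-1})$. We must count the regions cut out by these forms. We use the following observation. If $c_i$ distinct linear hyperplanes contain the vectors $y_1,\ldots,y_{i-1}$ but not $y_i$, for each $i$, then together they have at least $\prod_i(1+c_i)$ regions. Indeed, each region of the hyperplanes containing $y_1$ is a union of lines parallel to $y_1$. A generic such line meets the other $c_1$ hyperplanes in distinct points, and we conclude by induction.

Let $y_i\in\rr^{j-1}$ be the $i$th row of $U$, truncated. Suppose that $|A|=j-h$, or that the design is complete. The value of the form $P_A$ at $y_i$ is zero if $i\in A$, and is $\pm P_{A'\cup\{i\}}\neq0$ otherwise. So these forms define distinct hyperplanes. Exactly $\binom{j-i-1}{h-1}$ of the patterns with $|A|=j-h$ have $i$ as their first missing element. This gives the first formula in (\ref{eq:R}).

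For the complete design, use the coordinate vectors $e_{j-1},\ldots,e_1$ instead. The $\binom{j-1}{a-1}$ forms with $|A|=a$ vanish at $e_{a+1},\ldots,e_{j-1}$ and take the value $P_{A'}\ne0$ at $e_a$. This gives the second formula.
\end{proof}

If all $b_A=0$ and $n_{[d]}>0$, then $F(\mu,\Sigma)>F(0,\Sigma)$ for $\mu\ne0$. The product of the closed unit ball with a trap for $F(0,\cdot)$ is then a trap for $F$. The next two constructions are symmetric under $x\mapsto-x$, so we may take $\mu=0$ in both. The first shows that two replicates per pattern are enough.

\begin{lemma}\label{lem:data}
For each $A\in\cA_h$ take the two replicates $(0,\ldots,0,\pm\eta^{|A|/2})\in\rr^A$. For small $\eta$, the likelihood has at least $R$ separated local maxima.
\end{lemma}

\begin{proof}
We have $\frac12F(0,\Sigma)=\sum_A(\log\det\Sigma_A+\eta^{|A|}/v_A)$. Let $m_A\ge1$ be the number of patterns having $A$ as an initial segment. Then $\sum_A\log\det\Sigma_A=\sum_Am_A\log v_A$. After subtracting a constant that depends on $\eta$, the function $\frac12F(0,\cdot)$ converges to $\sum_A(m_A\log\bar v_A+1/\bar v_A)$, uniformly on compact subsets of $\Omega_d$. By Lemma \ref{lem:cells}, the limit has compact sublevel sets and $\Omega_d$ has at least $R$ sign classes. Each class contains a trap for the limit, and these traps persist for small $\eta$.
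\end{proof}

\begin{lemma}\label{lem:mar}
There are a nonsingular normal distribution and an MAR mechanism with patterns in $\cA_h$ whose expected log-likelihood has at least $R$ separated local maxima.
\end{lemma}

\begin{proof}
The true mean is $0$. The true covariance is given by a fixed point $\vartheta^*\in\Omega_d$ and a value of $\eta$ chosen below. Stars denote true values. Let $\phi(x)=\log x+1/x$, which is at least $1$ and tends to $\infty$ at $0$ and at $\infty$. On $\Omega_j$ define
$$B_j=\sum_{\max A=j}\phi(\bar v_A/\bar v_A^*),\qquad B_j^\eta=\sum_{\max A=j}\phi(v_A/v_A^*).$$

\emph{Step 1: the distribution.} We choose constants $c_1,\ldots,c_d$ in turn, and put
$$\mathcal K_j=\{\vartheta\in\Omega_j: B_i\le c_i\text{ for all }i\le j\}.$$
Here $\mathcal K_0$ is a point. These sets are compact by Lemma \ref{lem:cells}. We choose $c_j$ so that every point of $\mathcal K_{j-1}$ has $R_j$ extensions with distinct sign vectors and with $B_j\le c_j-3$. This is possible because values of $\vartheta_j$ that give distinct sign vectors at one point do so nearby, and $\mathcal K_{j-1}$ is compact. None of this involves $\eta$. By (\ref{eq:limit}) we can now fix $\eta$ so that $|B_j^\eta-B_j|<1/2$ on $\mathcal K_j$ for all $j$.

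A \emph{cell} of $\mathcal K_j$ is the set of its points with a given sign vector. The cells are compact and disjoint. Each cell lies over a cell $C$ of $\mathcal K_{j-1}$, and each of its boundary points lies over $\partial C$ or satisfies $B_j=c_j$.

\emph{Step 2: the mechanism.} It depends on numbers $\omega_j>0$ and $0<\pi_j<1$. Independently of $X$, draw a plan $A\in\cA_h$. With $j=\max A$, its probability is proportional to $\omega_j$ if $|A|>1$, and to $\omega_j\pi_j$ if $A=\{j\}$. In the second case, observe $X_j$. In the first case, observe $X_{A'}$, and then observe $X_j$ only if $X_{A'}$ lies in the ball about the origin of true probability $\pi_j$. Every decision depends only on values already observed, so the mechanism is MAR.

Up to a positive factor and an additive constant, the expectation of $F(0,\cdot)$ is the function $F_d$ given by
$$F_0=0,\qquad F_j=F_{j-1}+\omega_jG_j+\omega_j\pi_jL_j .$$
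Here
$$G_j=\sum_{\max A=j}\big(\log\det\Sigma_{A'}+\tr(\Sigma_{A'}^{-1}\Sigma^*_{A'})\big),$$
$$L_j=\sum_{\max A=j}\E\Big[\log\frac{v_A}{v_A^*}+\frac{(X_j-\Sigma_{jA'}\Sigma_{A'}^{-1}X_{A'})^2}{v_A}\ \Big|\ X_{A'}\text{ lies in its ball}\Big],$$
with the evident convention for $A'=\emptyset$. The function $G_j$ involves neither $\vartheta_j$ nor $\pi_j$. As $\pi_j\to0$ the balls shrink to the origin, so $L_j\to B_j^\eta$ uniformly on $\mathcal K_j$.

\emph{Step 3: the weights.} We choose them inductively so that at least $R_1\cdots R_j$ cells of $\mathcal K_j$ are traps for $F_j$. This holds for $j=0$. Given the traps for $F_{j-1}$, take $\omega_j$ so small that they are also traps for $\tilde F=F_{j-1}+\omega_jG_j$. Then take $\pi_j$ so small that $|L_j-B_j|<1$ on $\mathcal K_j$, and that for each of these traps $C$,
$$\tilde F>\min_C\tilde F+\omega_j\pi_jc_j\quad\text{on }\partial C .$$
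In particular $L_j>0$ on $\mathcal K_j$.

A minimizer of $\tilde F$ on $C$ has $R_j$ extensions, in distinct cells, with $B_j\le c_j-3$. At each of them,
$$F_j<\min_C\tilde F+\omega_j\pi_j(c_j-2).$$
At both kinds of boundary point of such a cell,
$$F_j>\min_C\tilde F+\omega_j\pi_j(c_j-1).$$
So these $R_j$ cells are traps for $F_j$, which completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:modes}]
Given a data set, add $[d]$ to its patterns and perturb the statistics to generic real values. Traps persist, and each contains a critical point. Lemma \ref{lem:basic} gives $LM(d,N)\le(2d(N+1))^{d(d+3)/2}$, which proves both upper bounds.

For the first lower bound, let $h$ be the largest integer in $[1,d]$ with $d(ed/h)^h\le N$. Then $|\cA_h|\le N$. Moreover $h\to\infty$, $h=o(d)$, and $\log N=(1+o(1))h\log(d/h)$. Fix $\delta>0$. All but $O(\delta d^2)$ pairs $i<j$ have $j-i-1\ge\delta d$, and for these $\binom{j-i-1}{h-1}\ge(\delta d/h)^{h-1}$. Since $\delta$ is arbitrary, $\log R\ge(\frac12-o(1))d^2\log N$. For the complete design, Stirling's formula gives $\log R_j=j^2/2+O(j\log j)$ for $j\ge2$, so $\log R=d^3/6+O(d^2\log d)$. Now apply Lemma \ref{lem:data}.

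Finally, sample from the distribution and mechanism of Lemma \ref{lem:mar}. The statistics, divided by the sample size, converge almost surely. So the normalized $F$ converges uniformly on the $R$ traps, and eventually they are traps for $F$. Given the patterns and the incomplete replicates, $(b_{[d]},S_{[d]})$ has a density once $n_{[d]}>d$. By Lemma \ref{lem:basic} the local maxima are almost surely nondegenerate, and hence strict.
\end{proof}

Since traps are stable, one may also record the whole vector with a small fixed probability. So the theorem holds even when the probability of a complete case is bounded below uniformly in $x$. Without further assumptions on the mechanism, many local maxima are therefore not evidence against MAR. We note two limitations. Our mechanism uses very unequal weights, and we give no bound on the sample size at which the maxima appear. Also, for the complete design we have only placed $d^{-3}\log_2LM(d,2^d)$ asymptotically between $1/(6\log2)\approx0.24$ and $1/2$.

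\section{Multivariate Discrete Random Variables}\label{sec:discrete}

Now let each $X_i$ take values in $[m]$, where $m,d\ge2$, and allow all patterns. The parameter is a table $p$ with $m^d$ entries and $p_{+\cdots+}=1$. The log-likelihood is $\sum_at_a\log p_a$, where $a$ runs over $([m]\cup\{+\})^d$, the symbol $+$ denotes summation over an index, and the $t_a$ are counts.

\begin{thm}\label{thm:discrete}
Let $N=(m+1)^d$ and $r=\min(m^d,N-m^d)$. There is an absolute constant $c>0$ such that the ML-degree $ML_{m,d}$ of the multinomial missing data problem satisfies
$$(cN/r)^r\le ML_{m,d}\le(eN/r)^r .$$
\end{thm}

For fixed $m$ this gives $\log ML_{m,d}=d\,m^d\log(1+1/m)+O(m^d)$, so the growth in $d$ is doubly exponential. For fixed $d$ it gives $\log ML_{m,d}=d\,m^{d-1}\log m+O(m^{d-1})$. When $d=2$, finer asymptotics are in \cite{KLM}. Region counts of a similar shape are known for acyclic orientations of skeleta of simplices \cite{LM} and for polynomial threshold functions \cite{BV}.

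We use the following standard facts. Consider an essential central arrangement of real hyperplanes, and restrict it to the affine space where one of the defining forms equals $1$. The number of bounded regions is the beta invariant $\beta$ of the matroid of the forms \cite{Zaslavsky}. It is also the number of critical points of a generic product of powers of the forms \cite{Varchenko,Catanese}. So, as in \cite{HS}, $ML_{m,d}$ is the beta invariant of the $N$ forms $p_a$. It is positive because the probability simplex is a bounded region.

The beta invariant is at most the number of bases. For matroids with at least two elements it is invariant under duality, and it is positive exactly when the matroid is connected \cite{Crapo}. Both $\beta$ and the number of regions are additive under deletion of, and restriction to, a hyperplane that is not a coloop.

Our first lemma lets us count all regions instead of bounded ones. Related inequalities for general matroids appear in \cite{Swartz}.

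\begin{lemma}\label{lem:beta}
A real central arrangement of rank $k\ge1$ with $\beta\ge1$ has $R\le2\cdot3^{k-1}\beta$ regions.
\end{lemma}

\begin{proof}
We may assume that the arrangement is essential, and we induct on the number of hyperplanes. The case $k=1$ is clear. Otherwise choose a hyperplane $\{l=0\}$. Deletion and restriction give $R=R'+R''$ and $\beta=\beta'+\beta''$. If $\beta'$ and $\beta''$ are positive, add the two inequalities.

If $\beta''=0$, the restriction is a product. The affine arrangement in $\{l=1\}$ is then a product of two smaller ones. The quantities $R/2$, $\beta$ and $3^{k-1}$ are multiplicative for this product, so induction applies.

If $\beta'=0$, the deletion is a product of arrangements in spaces $V_1$ and $V_2$. By connectivity $l$ is nonzero on both. For regions $C_i\subset V_i$, at least one of $C_1\times C_2$ and $C_1\times(-C_2)$ meets $\{l=0\}$. Hence $R'\le2R''$ and $R\le3R''$, while $\beta=\beta''$. The restriction has rank $k-1$, so induction applies again.
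\end{proof}

As in Section \ref{sec:normal}, the count itself comes from a change of variables.

\begin{lemma}\label{lem:regions}
Let $v_1,\ldots,v_N\in\rr^n$ be unit vectors, with $K=N/n\ge1$. Suppose that $\rho_{ab}=\langle v_a,v_b\rangle$ satisfies $|\rho_{ab}|\le1/2$ for $a\ne b$, and $\sum_{b\ne a}\rho_{ab}^2\le K$ for all $a$. Let $x$ be a standard normal vector, let $\xi_a=\langle v_a,x\rangle$, and put
$$M_\lambda=\sum_{a:\,|\xi_a|\le\lambda/K}v_av_a^t .$$
Suppose that for $1\le\lambda\le K$ the expected number of eigenvalues of $M_\lambda$ below $1$ is at most $Cn\lambda^{-1/8}$. Then the hyperplanes $v_a^\perp$ have $R\ge(c'K)^n$ regions, where $c'>0$ depends only on $C$.
\end{lemma}

\begin{proof}
Let $\psi(t)=\operatorname{sign}(t)/(1+K|t|)$ and $\Theta(x)=x-\sum_a\psi(\xi_a)v_a$. On each region the derivative of $\Theta$ is
$$J=I+\sum_a\frac{K}{(1+K|\xi_a|)^2}\,v_av_a^t\ \succeq\ I+\frac{K}{4\lambda^2}M_\lambda\qquad(\lambda\ge1).$$
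Regions are convex, so $\Theta$ is injective on each. If $\gamma$ is the standard normal density, it follows that $R\ge\int\gamma(\Theta(x))\det J\,dx$. Jensen's inequality gives
$$\log R\ge\E\log\det J-\tfrac12\E\|\Theta\|^2 .$$
The eigenvalues $\nu$ of $J$ are at least $1$, so
$$n\log(K/4)-\E\log\det J\le\int_1^K\E\,\#\{\nu<K/(4\lambda^2)\}\,\frac{2\,d\lambda}{\lambda}\le16Cn .$$

It remains to prove that $\E\|\Theta\|^2=O(n)$. We have $\E\psi(\xi_a)^2\le1/K$. For $|\rho|\le1/2$, the standard bivariate normal density with correlation $\rho$ satisfies
$$|\gamma_\rho(y,z)-\gamma_\rho(y,-z)|=O\big(|\rho yz|\,e^{-(y^2+z^2)/4}\big).$$
As $\psi$ is odd and $|t\psi(t)|\le1/K$, this gives $|\E\psi(\xi_a)\psi(\xi_b)|=O(|\rho_{ab}|/K^2)$ for $a\ne b$. Therefore
$$\E\Big\|\sum_a\psi(\xi_a)v_a\Big\|^2\le\frac NK+O\Big(K^{-2}\sum_{a\ne b}\rho_{ab}^2\Big)=O(n).\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:discrete}]
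The matroid has $N$ elements and rank $m^d$, so $\beta\le\binom Nr\le(eN/r)^r$. For the lower bound we apply Lemma \ref{lem:regions} to the matroid or to its dual. All constants below are absolute. By enlarging $C$, we need only check the eigenvalue hypothesis when $\lambda$ exceeds a constant.

\emph{Case 1: $r=m^d$.} For a single variable, the $m+1$ forms $p_1,\ldots,p_m,-p_+$ sum to zero. In suitable coordinates they are the vertices of a regular simplex, with norm $1$ and inner products $-1/m$. Their tensor products $v_a$ represent our matroid in dimension $n=m^d$. Here $K=(1+1/m)^d$, we have $|\rho_{ab}|\le1/m$ for $a\ne b$, and
$$\sum_av_av_a^t=KI,\qquad\sum_b\rho_{ab}^2=K,\qquad\sum_b\rho_{ab}^4=(1+m^{-3})^d\le\sqrt K .$$
Let $\alpha=\Pr(|\xi_a|\le\lambda/K)$, so that $\alpha K$ is at least a constant times $\lambda$. On $[-1,1]^2$, the average of $\gamma_\rho(y,z)$ and $\gamma_\rho(y,-z)$ is $(1+O(\rho^2))\gamma_0(y,z)$. So two distinct indices $a,b$ both occur in $M_\lambda$ with probability $\alpha^2(1+O(\rho_{ab}^2))$. In the Frobenius norm,
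$$\E\|M_\lambda-\alpha KI\|^2=\E\tr M_\lambda^2-\alpha^2KN\le\alpha N+O(\alpha^2N\sqrt K).$$
The expected number of eigenvalues below $\alpha K/2$ is therefore $O(n/\lambda+n/\sqrt K)=O(n\lambda^{-1/2})$. Lemmas \ref{lem:regions} and \ref{lem:beta} give $\beta\ge(c'K/3)^r$, and $K=N/r$.

\emph{Case 2: $r=N-m^d$.} Put $K=(m+1)/d$. Then $r/N\ge1-e^{-1/K}$, so $N/r\le2\max(K,1)$. If $K$ is below a constant, the bound follows from $\beta\ge1$. So assume that $K$ is large.

Multiply $p_a$ by $-1$ once for each $+$ in $a$. The resulting arrays form the space of all $(m+1)\times\cdots\times(m+1)$ arrays whose sums along axis-parallel lines vanish. Its orthogonal complement is spanned by the indicators of these lines, of which there are $n=dN/(m+1)=N/K$. So the dual matroid, which has rank $r\le n$, is represented by
$$v_a=d^{-1/2}\sum_{L\ni a}e_L\in\rr^n ,$$
where $L$ runs over the lines through $a$. We have $\rho_{ab}=1/d$ for the $dm$ indices $b$ that share a line with $a$, and $\rho_{ab}=0$ for all other $b\ne a$. The conditions on $\rho$ in Lemma \ref{lem:regions} hold.

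Given $x_L$, the $m+1$ variables $\xi_a$ with $a\in L$ are independent normals with mean $x_L/\sqrt d$ and variance in $[1/2,1]$. Their density on $[-1,1]$ is at least $(2\pi)^{-1/2}e^{-2-x_L^2}$. With probability at least $1-\lambda^{-1/8}$ we have $x_L^2\le\frac14\log\lambda$. In that event, the diagonal entry of $M_\lambda$ at $L$ has conditional mean at least $4c_0\lambda^{3/4}$, for a constant $c_0>0$, and conditional variance at most its mean. By Chebyshev's inequality, the expected number of diagonal entries below $2c_0\lambda^{3/4}$ is $O(n\lambda^{-1/8})$.

Two lines share at most one index. So the squared Frobenius norm of the off-diagonal part of $M_\lambda$ is at most the number of summands, whose mean is at most $n\lambda$. The expected number of eigenvalues of that part below $-c_0\lambda^{3/4}$ is therefore $O(n\lambda^{-1/2})$. By Weyl's inequality, the expected number of eigenvalues of $M_\lambda$ below $c_0\lambda^{3/4}$ is $O(n\lambda^{-1/8})$. Lemma \ref{lem:regions} now gives at least $(c'K)^n\ge(c'K)^r$ regions. Lemma \ref{lem:beta} and duality give $\beta\ge(c'K/3)^r$, and $K\ge N/(2r)$.
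\end{proof}

The two models thus behave very differently. In the multinomial case the log-likelihood is concave on the probability simplex, so for positive counts only one of the solutions is a probability distribution. In the normal case the number of local maxima can match the ML-degree to first order in the exponent, even when every assumption of the analysis is true.

\end{document}
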